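# Below the Edge Density Barrier: A Family of Cliques That Is Hard for Oracles and Easy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing from $n$ samples whether a $d$-dimensional Gaussian graphical model is empty or consists of one $s$-clique with edge weight $\theta\le 1/(8s)$. For $s\le d^\alpha$ with $\alpha<1/2$, Lu et al. (2018) proved that polynomially many queries to a statistical oracle are useless once $\theta$ is below a small multiple of $n^{-1/2}$. We show that an oracle bound of this kind cannot in general be strengthened to a bound on polynomial-time tests. Fix $\alpha\in(0,1/2)$ and a function $\delta(d)$ tending to zero arbitrarily slowly. Along a sequence of dimensions, we construct a family of cliques of size $d^{\alpha-o(1)}$ that obeys the same oracle lower bound. Yet a randomized test running in time $O(nd^2+d^8)$ detects these cliques whenever $d^{-\delta(d)}n^{-1/2}\le\theta\le 1/(8s)$. The construction rests on curves over finite fields that have almost the maximum number of rational points for their degree, with few of these points in any low-dimensional subspace. The results are unconditional. They concern a structured family and do not give a better test for unrestricted cliques.

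## 1 Introduction

Combinatorial inference asks whether the graph of a graphical model contains a given structure [22]. Statistically optimal tests often scan exponentially many subgraphs, so one would like to know what efficient tests can achieve.

Lu et al. [20] study this question in an oracle model, where an algorithm receives approximate expectations in place of samples. They bound the correlation between two alternatives by the overlap of their vertex sets, and they show that large overlaps are rare. For an $s$-clique with $s\le d^\alpha$, $\alpha<1/2$, they conclude that $d^\eta$ queries are powerless when

$$\theta\le\frac{\kappa}{\sqrt n}\wedge\frac1{8s},\tag{1}$$

where $\kappa=\kappa(\alpha,\eta)$ [20, Corollary A.1]. An entrywise test succeeds at the rate $\sqrt{\log d/n}$.

The natural improvement would be a theorem that the rarity of large overlaps makes *every* polynomial-time test fail below $n^{-1/2}$, at least up to logarithmic factors. This seems plausible. Below that scale every entry of the sample covariance matrix is dominated by Gaussian noise, which appears to leave no room for algebraic algorithms.

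We show that no such theorem holds. Our contribution has three parts.

1. We construct point sets in $\mathbb F_q^N$ that evade low-dimensional subspaces and meet some curve in nearly $q$ points per unit of degree (Theorem 2). The affine images of such a set are our cliques.
2. We prove the lower bound (1) for these cliques against adaptive oracle algorithms (Theorem 3).
3. We give a polynomial-time test that works far below (1) (Theorem 4). The gain can be made to exceed any prescribed factor $d^{o(1)}$ (Corollary 5).

| Alternatives | Polynomially many queries fail below | A polynomial-time test works above |
|---|---|---|
| All $s$-cliques [20] | $\kappa/\sqrt n$ | $C\sqrt{\log d/n}$ |
| The family of Corollary 5 | $\kappa/\sqrt n$ | $d^{-\delta(d)}/\sqrt n$ |

*Table 1. Bounds on $\theta$ in the regime $\theta\le1/(8s)$. The function $\delta(d)\to0$ is arbitrary, and the family depends on it.*

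**Related work.** The oracle model descends from statistical queries [18] and the correlation method of [12]. It has also been applied to Ising models [17].

Statistical query bounds can be beaten in other settings. Examples are noisy parities on few variables [2], nearly noiseless problems solved by lattice reduction [6, 24], and tensor PCA [7], where the signal is dense and has both signs. Error-correcting codes also give counterexamples to low-degree predictions [1, 3, 16, 21]. Choi, Patil and Rinaldo [4] observe that the constructions of [3, 21] do not transfer directly to Gaussian detection with a one-sided signal: the natural embedding is either undetectable or detected by a sum. We know of no earlier example in which an efficient test beats the overlap-based oracle bound for a sparse, one-sided Gaussian signal.

Our test uses interpolation with multiplicities [14]. The idea of encoding soft information in the multiplicities is due to Koetter and Vardy [19], and interpolation in many variables appears in [5, 8, 23]. The Frobenius twist in our equations is modeled on the Suzuki curve [15]. Subspace-evasive sets are studied in [9]. The new ingredients are a set that is both evasive and nearly extremal for Bézout's bound, and a test based on tangent directions that needs no root finding.

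**Notation.** We write $a\wedge b=\min(a,b)$, and $\mathrm{sd}_{\mathbb P}$ for the standard deviation under $\mathbb P$. For a vector or matrix $A$, the entrywise $t$-th power is $A^{(t)}$. For a nonzero polynomial $Q$ and a point $v$, let $\mathrm{in}_vQ$ be the lowest-degree nonzero homogeneous part of $x\mapsto Q(v+x)$, and let $\mathrm{mult}_vQ$ be its degree. The zero polynomial has infinite multiplicity.

## 2 Background

We describe the testing problem in §2.1 and the oracle in §2.2. The algebraic facts that we cite are collected in §2.3.

### 2.1 Clique Detection

Let $V$ be a set of $d$ vertices and $\mathcal E$ a family of $s$-subsets of $V$. For $S\in\mathcal E$, let $\mathrm A_S$ be the adjacency matrix of the clique on $S$. Given $\theta>0$, put

$$\mathbb P_0=N(0,\mathrm I_d),\qquad \mathbb P_S=N\big(0,(\mathrm I_d+\theta \mathrm A_S)^{-1}\big).$$

We observe $n$ independent samples $X_1,\dots,X_n$. The risk of a test $\psi$ is

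$$R_n(\psi)=\mathbb P_0(\psi=1)+\max_{S\in\mathcal E}\mathbb P_S(\psi=0).$$

In the terminology of [20], every such family has weak edge density $(s-1)/(2s)$ and strong edge density $(s-1)/2$.

### 2.2 Oracle Computational Model

**Definition 1** (Oracle). A query is a measurable function $\varphi:\mathbb R^d\to\mathbb R$. An answer $Z$ is *valid* under $\mathbb P$ if

$$|Z-\mathbb E_{\mathbb P}\varphi|\le \frac{\mathrm{sd}_{\mathbb P}(\varphi)}{2\sqrt n}.$$

If $\varphi\notin L^2(\mathbb P)$, every answer is valid. An oracle gives a valid answer to each query under each hypothesis. An oracle algorithm may be randomized and adaptive, and it sees only these answers.

The oracle of [20] may err by $\tau\|\varphi\|_{\psi_1}$, where $\tau\ge n^{-1/2}$ and $\mathrm{sd}(\varphi)\le2\|\varphi\|_{\psi_1}$. A lower bound under Definition 1 therefore holds in their model. It also holds for the oracle $\mathrm{VSTAT}(4n)$ of [12].

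### 2.3 Algebraic Preliminaries

Let $\mathbb F$ be the field with $q$ elements. Varieties are taken over its algebraic closure $\overline{\mathbb F}$.

* **(F1)** [8] A nonzero $Q\in\mathbb F[x_1,\dots,x_N]$ satisfies $\sum_{v\in\mathbb F^N}\mathrm{mult}_vQ\le q^{N-1}\deg Q$.
* **(F2)** [13, §12.3] The degrees of the irreducible components of the common zero set of nonconstant polynomials sum to at most the product of the degrees of those polynomials.
* **(F3)** [13, §12.4] If $Q$ does not vanish identically on an irreducible curve $\Gamma$, then $\sum_{v\in\Gamma}\mathrm{mult}_vQ\le\deg Q\cdot\deg\Gamma$.
* **(F4)** (Jacobian criterion) Suppose $r-1$ polynomials in $r$ variables vanish at $v$ and their Jacobian there has rank $r-1$. Then $v$ lies on exactly one component of their zero set. This component is a curve, it is smooth at $v$, and its tangent direction spans the kernel of the Jacobian.

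## 3 Main Results

We define the family in §3.1, state the lower bound in §3.2 and describe the test in §3.3. The two bounds are compared in §3.4.

Fix $\alpha\in(0,1/2)$ and an integer $J\ge2$. Put $k=J^2$ and $N=\lceil (k+1)/\alpha\rceil$. Let $\ell\ge16N$ be a power of two, and set

$$q=2\ell^4,\qquad V=\mathbb F^N,\qquad d=q^N,\qquad s=q^k(q-3).\tag{2}$$

Then $s\le d^\alpha$ and $N>2k+2$.

### 3.1 An Evasive Family of Cliques

An affine curve $\Gamma$ has at most $q\deg\Gamma$ points in $\mathbb F^N$. Our test needs a curve that nearly attains this bound. Lines attain it, but there are only polynomially many lines, so an oracle algorithm can scan them. The next theorem provides a nearly extremal curve without such low-dimensional pieces.

**Theorem 2** (Evasive Sets on Nearly Extremal Curves). *There are a set $Y\subset\mathbb F^N$ of size $s$ and an irreducible curve $\Gamma\subset\overline{\mathbb F}^N$ with the following properties.*

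*(i) For $1\le j\le J$, every affine subspace of $\mathbb F^N$ of dimension $j-1$ contains at most $3^{j^2}$ points of $Y$.*

*(ii) We have $|Y\cap\Gamma|\ge(1-N/\ell^2)\,q\deg\Gamma$. At each point of $Y\cap\Gamma$, the curve is smooth and has a nonzero tangent vector in $\mathbb F^N$.*

*Proof.* The construction is given in §A.1. □

Let $G$ be the group of invertible affine maps of $\mathbb F^N$. From now on the family of alternatives is

$$\mathcal E=\{g(Y):g\in G\}.\tag{3}$$

### 3.2 Computational Lower Bound

**Theorem 3** (Oracle Lower Bound). *Let $1\le j\le J$ and*

$$\theta\le\frac{3^{-j^2}}{17\sqrt n}\wedge\frac1{8s}.$$

*There is an oracle under which every algorithm making at most $T$ queries has risk at least $1-6Ts^2(2s^2/d)^{j+1}$ for the family (3).*

*Proof.* The argument is in §A.2. □

### 3.3 Upper Bound

Put $\Delta=q(\ell^2+3N)$, and form $10N$ disjoint batches of $m=\lfloor n/(10N)\rfloor$ samples. For each vertex $u\in V$ and each batch $t$, carry out three steps with fresh randomness.

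1. For $v\ne u$, let $b_v=-\mathrm{sign}\big(\sum_iX_{iu}X_{iv}\big)$, where the sum runs over batch $t$. Let $b_u$ be a fair random sign.
2. Draw $Q$ uniformly from the $\mathbb F$-linear space
$$\mathcal W(b)=\big\{Q\in\mathbb F[x_1,\dots,x_N]:\ \deg Q\le\Delta,\ \ \mathrm{mult}_vQ\ge\ell^2+\ell b_v\text{ for all }v\in V\big\}.$$
3. If $Q=0$, let $\mathcal T_{u,t}=\emptyset$. Otherwise let
$$\mathcal T_{u,t}=\big\{(v,z)\in V\times(\mathbb F^N\setminus\{0\}):(\mathrm{in}_vQ)(z)=0\big\}.$$

The test is

$$\psi=\mathbb 1\Big[\ \bigcap_{t=1}^{10N}\mathcal T_{u,t}\ne\emptyset\ \text{ for some }u\in V\Big].\tag{4}$$

It uses neither $Y$ nor $\theta$. When $u$ lies in the clique, the signs on the clique have a slight positive bias. This bias forces $Q$ to vanish on the hidden curve, so a tangent of the curve appears in every batch.

**Theorem 4** (Polynomial-Time Detection). *The test (4) uses $O(nd^2)$ arithmetic operations on the data and $O(d^8)$ further bit operations. For the family (3), it satisfies $R_n(\psi)\le3/\ell$ whenever*

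$$\frac{150N^{3/2}}{\ell\sqrt n}\le\theta\le\frac1{8s}.$$

*Proof.* The analysis is in §A.3. □

### 3.4 The Size of the Separation

**Corollary 5** (All Polynomial Query Budgets). *Fix $\alpha\in(0,1/2)$ and a function $\delta(d)\to0$. There is a sequence of families (3), with $d\to\infty$ and $d^{\alpha-o(1)}\le s\le d^\alpha$, for which the following hold.*

*(a) For every $\eta>0$ there is $\kappa=\kappa(\alpha,\eta)>0$ such that, under (1), some oracle forces risk at least $1-o(1)$ on all algorithms with at most $d^\eta$ queries.*

*(b) If $d^{-\delta(d)}/\sqrt n\le\theta\le1/(8s)$, then the test (4) has risk $o(1)$.*

*Proof.* The parameters are chosen in §A.4. □

If $\eta$ is fixed before the family is chosen, the same proof gives (b) with a constant $\delta=\delta(\alpha,\eta)>0$. The gain is then a power of $d$, and the exponent in the running time still does not depend on $\eta$. A separation also persists for quasi-polynomial budgets.

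**Corollary 6** (Quasi-Polynomial Query Budgets). *Fix $\alpha\in(0,1/2)$. There are $c>0$, a sequence of families (3) with $d\to\infty$, and numbers $\lambda_d>0$ with the following property. Suppose that*

$$\theta\le\frac1{8s}\qquad\text{and}\qquad\lambda_d\,e^{-c\sqrt{\log d}}\le\theta\sqrt n\le\lambda_d .$$

*Then the test (4) has risk $o(1)$, while some oracle forces risk at least $1-o(1)$ on all algorithms with at most $d^{\,c(\log d)^{1/4}}$ queries.*

*Proof.* The parameters are chosen in §A.4. □

## 4 Discussion

The edge densities and the rarity of large overlaps are enough to defeat oracle algorithms. Corollary 5 shows that they do not locate the polynomial-time threshold, even up to polylogarithmic factors.

The example has two limitations. First, the family is not closed under relabeling of vertices, and it has at most $d^{N+1}$ members. It therefore does not satisfy the vertex cut ratio hypothesis of [20], which asks for geometric decay at every overlap size up to $s$. Theorem 3 shows that an oracle bound does not need this much. Any extension of [20] to all efficient tests would have to use more than the rarity of large overlaps, for instance this decay at the largest overlaps.

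Second, the gain against all polynomial budgets at once is $d^{o(1)}$, although the $o(1)$ can decay arbitrarily slowly. We do not know whether a fixed power of $d$ is possible.

# Appendix

## A Proofs of the Main Results

We build the set $Y$ first, and then prove the lower bound, the upper bound and the corollaries. Four lemmas are proved separately in §B.

### A.1 Proof of Theorem 2

Put $\sigma=\ell^2$, so that $q=2\sigma^2$. The map $x\mapsto x^\sigma$ is an automorphism of $\mathbb F$. It fixes only $0$ and $1$, because $x^\sigma=x$ implies $x=x^{2\sigma^2}=x^2$.

Vectors in a $j$-dimensional space are in *general position* if any $j$ of them are linearly independent. Evasiveness will come from the following lemma.

**Lemma A.1.** *Let $j\ge2$. Among any $3j-2$ vectors in general position in a $j$-dimensional subspace of a coordinate space over $\mathbb F$, there are $2j$ whose tensors $y\otimes y^{(\sigma)}$ are linearly independent.*

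**The equations.** Let $r=2k+1$. For $x=(x_1,\dots,x_r)$ write $\hat x=(1,x_1,\dots,x_r)^\top$, indexed from $0$. Draw independent uniform matrices $B_1,\dots,B_k\in\mathbb F^{(r+1)\times(r+1)}$, and define

$$f_i(x)=\hat x^\top B_i\,\hat x^{(\sigma)},\qquad f_i^*(x)=\big(\hat x^{(2\sigma)}\big)^\top B_i^{(2\sigma)}\,\hat x .\tag{A.1}$$

Their degrees are at most $\sigma+1$ and $2\sigma+1$. For $x\in\mathbb F^r$ we have $f_i^*(x)=f_i(x)^{2\sigma}$. Thus each pair of equations imposes only one condition on rational points.

Call $x\in\mathbb F^r$ a *regular zero* if all $2k=r-1$ polynomials vanish at $x$ and their Jacobian there has rank $r-1$. At the origin,

$$f_i(0)=(B_i)_{00},\qquad \partial_af_i(0)=(B_i)_{a0},\qquad\partial_af_i^*(0)=(B_i)_{0a}^{2\sigma}\qquad(1\le a\le r).$$

These quantities are independent and uniform. Hence the origin is a regular zero with probability

$$q^{-k}\prod_{a=2}^r(1-q^{-a})\ge q^{-k}(1-1/q).$$

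A translation by a rational point acts as $\hat x\mapsto M\hat x$, with $M$ invertible over $\mathbb F$. Since $M^{(q)}=M$, it replaces $B_i$ by $M^\top B_iM^{(\sigma)}$ in both polynomials of (A.1), and this matrix is again uniform. So every rational point has the same probability. The expected number of regular zeros is therefore at least $q^{k+1}-q^k$.

**Deletion.** For $2\le j\le J$, call a $2j$-tuple of points of $\mathbb F^r$ *bad* if its last $j$ points lie in the affine span of its first $j$, and its $2j$ tensors $\hat x\otimes\hat x^{(\sigma)}$ are linearly independent. There are at most $q^{rj+j(j-1)}=q^{2kj+j^2}$ bad $2j$-tuples.

On a bad tuple, the $2j$ values of each $f_i$ are independent and uniform. The tuple thus consists of common zeros with probability $q^{-2kj}$. The expected number of bad tuples of common zeros is at most $\sum_{j=2}^Jq^{j^2}\le2q^k$.

Consequently, for some choice of the matrices, the regular zeros outnumber the bad tuples of common zeros by at least $q^{k+1}-3q^k=s$. Delete one point of each such tuple and discard any surplus. This leaves a set $Y$ of exactly $s$ regular zeros that contains no bad tuple. We regard $\mathbb F^r$ as a coordinate subspace of $\mathbb F^N$.

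**Property (i).** Let $K_j$ be the largest size of a subset of $Y$ whose vectors $\hat x$ have rank at most $j$. Clearly $K_1=1$.

Take a subset $Y'$ of rank exactly $j$, where $2\le j\le J$. Extend a basis to a maximal subset $H\subseteq Y'$ in general position. Since $Y$ has no bad tuple, Lemma A.1 gives $|H|\le3j-3$. By maximality, every vector of $Y'$ lies in the span of some $j-1$ vectors of $H$. Therefore

$$K_j\le\binom{3j-3}{j-1}K_{j-1}\le8^{j-1}K_{j-1},$$

and $K_j\le8^{j(j-1)/2}\le3^{j^2}$.

**Property (ii).** By (F4), each point of $Y$ is a smooth point of a curve that is a component of the zero set of (A.1). The Jacobian at this point has entries in $\mathbb F$, so its kernel contains a nonzero rational vector.

By (F2), the degrees of these curves sum to at most $(\sigma+1)^k(2\sigma+1)^k$. One of them, $\Gamma$, must then satisfy

$$\frac{|Y\cap\Gamma|}{\deg\Gamma}\ge\frac{q-3}{(1+\frac1\sigma)^k(1+\frac1{2\sigma})^k}\ge q\Big(1-\frac3q-\frac{3k}{2\sigma}\Big)\ge q\Big(1-\frac{2k}\sigma\Big)\ge q\Big(1-\frac N{\ell^2}\Big).\qquad\square$$

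### A.2 Proof of Theorem 3

Give $\mathcal E$ the uniform distribution, which is the law of $g(Y)$ for uniform $g\in G$. Set

$$K=3^{j^2},\qquad\varepsilon=(2s^2/d)^{j+1},\qquad\chi=\frac1{12\sqrt n}.$$

The hypothesis on $\theta$ gives $\theta^2K^2\le\chi^2/2$.

**Large overlaps are rare.** Fix $S\in\mathcal E$. If $|S\cap g(Y)|>K$, then by Theorem 2(i) the map $g$ sends some affinely independent $(j+1)$-tuple of $Y$ into $S$. The image of such a tuple is uniform among all affinely independent $(j+1)$-tuples of $V$. The number of these is

$$d(d-1)(d-q)\cdots(d-q^{j-1})\ge(d/2)^{j+1}.$$

A union bound over tuples in $Y$ and in $S$ gives

$$\Pr_{S'}\big(|S\cap S'|>K\big)\le\varepsilon.\tag{A.2}$$

**Few alternatives move a given expectation.** Write $L_S=\mathrm d\mathbb P_S/\mathrm d\mathbb P_0$.

**Lemma A.2.** *If $\theta\le1/(8s)$, then $\mathbb E_0[L_SL_{S'}]-1\le\theta^2|S\cap S'|^2$ for all $S,S'\in\mathcal E$.*

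Call a distribution $\mathbb P$ *typical* for a bounded function $f$ if $|\mathbb E_{\mathbb P}f-\mathbb E_0f|\le\chi\,\mathrm{sd}_0(f)$. We bound the fraction of atypical alternatives by the method of [12, 20].

Suppose that $\{S:\mathbb E_Sf-\mathbb E_0f>\chi\,\mathrm{sd}_0(f)\}$ has probability $\pi>0$. Let $\bar L$ be the average of $L_S$ over this set. By the Cauchy–Schwarz inequality,

$$\chi\,\mathrm{sd}_0(f)<\mathbb E_0\big[(\bar L-1)(f-\mathbb E_0f)\big]\le\mathrm{sd}_0(\bar L)\,\mathrm{sd}_0(f).$$

Combining this with Lemma A.2 and (A.2), we obtain

$$\chi^2<\mathrm{sd}_0(\bar L)^2\le\theta^2\Big(K^2+\frac{s^2\varepsilon}\pi\Big)\le\frac{\chi^2}2\Big(1+\frac{s^2\varepsilon}\pi\Big).$$

So $\pi<s^2\varepsilon$. Applying the same argument to $-f$ yields

$$\Pr_S(\mathbb P_S\text{ is not typical for }f)\le2s^2\varepsilon.\tag{A.3}$$

**The oracle.** To handle adaptive algorithms, we need a single answer that is valid under the null and under most alternatives. We obtain it by clipping at quantiles, a device also used in [11].

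**Lemma A.3.** *For every query $\varphi$ there are a number $\nu(\varphi)$ and three bounded functions such that $\nu(\varphi)$ is valid under every distribution that is typical for all three.*

Let the oracle answer $\nu(\varphi)$ whenever this is valid, and the true mean otherwise. Since $\mathbb P_0$ is typical for every function, the answer under the null is always $\nu(\varphi)$.

Fix the random coins of the algorithm, and consider the at most $T$ queries that it makes under the null. By (A.3), for all but a $6Ts^2\varepsilon$ fraction of $S$, these queries receive the same answers under $\mathbb P_S$. For those $S$, the transcript and the output are the same as under the null. Averaging over the coins and over $S$ gives risk at least $1-6Ts^2\varepsilon$. □

### A.3 Proof of Theorem 4

**Running time.** Computing all the signs takes $O(nd^2)$ arithmetic operations. A polynomial of degree at most $\Delta$ has at most $(\Delta+1)^N\le d^2$ coefficients. The multiplicity conditions are at most $d(2\ell^2)^N\le d^2$ linear equations. Gaussian elimination therefore carries out Step 2 in $O(d^6)$ field operations. Expanding $Q$ at each $v$ and evaluating $\mathrm{in}_vQ$ at each $z$ costs less. There are $10Nd$ pairs $(u,t)$, and both $N$ and the cost of a field operation are polylogarithmic in $d$. The total is $O(d^8)$.

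**Type I error.** Fix $u$. Under $\mathbb P_0$, the signs $(b_v)_{v\in V}$ of a batch are independent and fair, as one sees by conditioning on coordinate $u$ of the samples. Their law is thus invariant under $G$.

Steps 2 and 3 commute with the action of $G$, where $g(x)=Ax+c$ acts by

$$b\mapsto b\circ g^{-1},\qquad Q\mapsto Q\circ g^{-1},\qquad(v,z)\mapsto(g(v),Az).$$

Hence the law of $\mathcal T_{u,t}$ is $G$-invariant. The action on pairs $(v,z)$ with $z\neq0$ is transitive. So the probability that a fixed pair lies in $\mathcal T_{u,t}$ equals the expected fraction of pairs that do.

Let $Q\ne0$. By (F1), the form $\mathrm{in}_vQ$ vanishes on at most a fraction $\mathrm{mult}_vQ/q$ of $\mathbb F^N$. It vanishes at the origin, so the same bound holds on $\mathbb F^N\setminus\{0\}$. Averaging over $v$ and applying (F1) to $Q$ gives

$$\mathbb P_0\big((v,z)\in\mathcal T_{u,t}\big)\le\frac\Delta{q^2}=\frac{\ell^2+3N}{2\ell^4}\le\ell^{-2}.$$

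The batches are independent, and $d\le\ell^{5N}$. A union bound over $(u,v,z)$ gives

$$\mathbb P_0(\psi=1)\le d^3\ell^{-20N}\le1/d.\tag{A.4}$$

**Type II error.** Let $S=g(Y)$, $\Gamma'=g(\Gamma)$ and $S_0=S\cap\Gamma'$. Theorem 2(ii) gives $|S_0|\ge q/2=\ell^4$. Fix $u\in S$, a point $v_0\in S_0$, and a nonzero tangent vector $z_0\in\mathbb F^N$ of $\Gamma'$ at $v_0$. The algebraic part of the analysis is deterministic.

**Lemma A.4.** *Suppose that $b\in\{-1,1\}^V$ satisfies*

$$\frac1d\sum_{v\in V}b_v\le\frac1\ell\qquad\text{and}\qquad\frac1{|S_0|}\sum_{v\in S_0}b_v\ge\frac{6N}\ell.\tag{A.5}$$

*Then $\mathcal W(b)\ne\{0\}$, and every nonzero $Q\in\mathcal W(b)$ has $(\mathrm{in}_{v_0}Q)(z_0)=0$.*

It remains to verify (A.5) in each batch. The two bounds on $\theta$ imply $n\ge10N$, so $m\ge n/(20N)$ and

$$\theta\sqrt m\ge32N/\ell.\tag{A.6}$$

Since $\theta\le1/(8s)\le\ell^{-2}$, this also gives $m\ge8\ell^2$.

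The signs outside $S$ are independent and fair, and those inside $S$ sum to at most $s\le d/(2\ell)$. By Chebyshev's inequality, the first condition in (A.5) fails with probability at most $4\ell^2/d\le\ell^{-2}$.

For the second condition, let $x_v\in\mathbb R^m$ list coordinate $v$ over the batch. Each entry of $x_u$ has variance at least $1$; see (B.2). Chebyshev's inequality gives $\|x_u\|^2\ge m/2$ except with probability $8/m\le\ell^{-2}$.

Condition on such an $x_u$. For $v\in S\setminus\{u\}$ put $\xi_v=-\langle x_u,x_v\rangle/\|x_u\|$, so that $b_v=\mathrm{sign}(\xi_v)$. By the formula for Gaussian conditional distributions, the vector $(\xi_v)$ is Gaussian with

$$\mathbb E\,\xi_v=\frac{\theta\|x_u\|}{1+(s-2)\theta},\qquad\mathrm{Cov}(\xi)=\frac1{1-\theta}\Big(\mathrm I_{s-1}-\frac{\theta}{1+(s-2)\theta}\mathbf 1\mathbf 1^\top\Big).$$

Using $s\theta\le1/8$ and (A.6), we find

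$$\frac{\mathbb E\,\xi_v}{\mathrm{sd}(\xi_v)}\ge\frac89\sqrt{\frac78}\;\theta\sqrt{\frac m2}\ge\frac{\theta\sqrt m}2\ge\frac{16N}\ell.$$

The standard normal distribution function satisfies $2\Phi(x)-1\ge x/2$ on $[0,1]$, and $16N/\ell\le1$. Hence $\mathbb E\,b_v\ge8N/\ell$. Allowing for the fair sign $b_u$, the sum $\sum_{v\in S_0}b_v$ has mean at least $7N|S_0|/\ell$.

Distinct $\xi_v$ are negatively correlated, so their signs have nonpositive covariances by Slepian's inequality. The sum therefore has variance at most $|S_0|$. The second condition in (A.5) fails with conditional probability at most $\ell^2/(N^2|S_0|)\le\ell^{-2}$.

When (A.5) holds, Step 2 draws $Q=0$ with probability at most $1/q\le\ell^{-2}$. Thus $(v_0,z_0)\notin\mathcal T_{u,t}$ with probability at most $4\ell^{-2}$. Summing over the batches gives

$$\mathbb P_S(\psi=0)\le\frac{40N}{\ell^2}\le\frac5{2\ell}.$$

Together with (A.4), this proves $R_n(\psi)\le3/\ell$. □

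### A.4 Proofs of the Corollaries

*Proof of Corollary 5.* For each $J=2,3,\dots$, choose a power of two $\ell\ge(150N^{3/2})^6$ so large that $\delta(d)\le1/(6N)$. Then $\log s/\log d\ge k/N\to\alpha$. Since $d\le\ell^{5N}$,

$$150N^{3/2}/\ell\le\ell^{-5/6}\le d^{-1/(6N)}\le d^{-\delta(d)}.$$

Theorem 4 now gives (b).

For (a), take $j=\lceil(\eta+1)/(1-2\alpha)\rceil$ and $\kappa=3^{-j^2}/17$. Theorem 3 applies once $J\ge j$, and

$$6d^\eta s^2(2s^2/d)^{j+1}\le6\cdot2^{j+1}d^{-(1-2\alpha)}\to0.$$

If $\eta$ is given in advance, we may keep $J=j$ fixed and let $\ell\to\infty$. Then (b) holds with the constant $\delta=1/(6N)$. □

*Proof of Corollary 6.* Let $J\to\infty$, and take $\ell=16^{J^2}$ and $\lambda_d=4^{-J^2}$. Then $\log d=\Theta(J^4)$, with constants depending on $\alpha$.

For large $J$, Theorem 4 applies when $\theta\sqrt n\ge8^{-J^2}$, and Theorem 3 applies with $j=J$ when $\theta\sqrt n\le4^{-J^2}$. The ratio of these endpoints is $2^{J^2}=\exp(\Theta(\sqrt{\log d}))$. For $T\le d^{(1-2\alpha)J/2}$, the error term in Theorem 3 is at most $6\cdot2^{J+1}d^{\,1-(1-2\alpha)J/2}$, which tends to zero. □

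## B Proofs of Auxiliary Results in §A

*Proof of Lemma A.1.* Let the columns of $M$ be a basis of the subspace. We have $(My)\otimes(My)^{(\sigma)}=(M\otimes M^{(\sigma)})(y\otimes y^{(\sigma)})$, and $M\otimes M^{(\sigma)}$ is injective. So we may assume that the vectors lie in $\mathbb F^j$.

First, any $2j-1$ of the tensors are independent. To see this, single out one vector and split the others into two groups of $j-1$. For each group, choose a linear form that vanishes on the group and not on the distinguished vector. If the forms are $\lambda_1$ and $\lambda_2$, then $\lambda_1\otimes\lambda_2^{(\sigma)}$ kills every tensor except the distinguished one. It follows that a nontrivial relation among $2j$ of the tensors has no zero coefficient.

Next, for pairwise independent $a_1,\dots,a_4\in\mathbb F^2$, define the cross-ratio

$$\mathrm{cr}(a)=\frac{[a_1,a_3][a_2,a_4]}{[a_1,a_4][a_2,a_3]},$$

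where brackets denote determinants. It is nonzero. It also differs from $1$, because the numerator minus the denominator is $[a_1,a_2][a_3,a_4]$.

Suppose $c_1,\dots,c_4$ are also pairwise independent, and $\sum_i\beta_i\,a_i\otimes c_i=0$ with all $\beta_i\ne0$. Applying $[a_1,\cdot]\otimes[c_2,\cdot]$ and $[a_2,\cdot]\otimes[c_1,\cdot]$ gives

$$\beta_3[a_1,a_3][c_2,c_3]=-\beta_4[a_1,a_4][c_2,c_4],\qquad\beta_3[a_2,a_3][c_1,c_3]=-\beta_4[a_2,a_4][c_1,c_4].$$

Dividing one equation by the other yields

$$\mathrm{cr}(a)=\mathrm{cr}(c).\tag{B.1}$$

Now split the $3j-2$ vectors into $y_1,\dots,y_4$ and three groups $E_1,E_2,E_3$ of size $j-2$. Let $P_h:\mathbb F^j\to\mathbb F^2$ be a linear map with kernel $\mathrm{span}(E_h)$. By general position, $P_hy_1,\dots,P_hy_4$ are pairwise independent. Let $\rho_h\notin\{0,1\}$ be their cross-ratio.

Suppose the lemma fails. Then for $h\ne h'$, the tensors of $\{y_1,\dots,y_4\}\cup E_h\cup E_{h'}$ satisfy a relation with no zero coefficient. The map $P_h\otimes P_{h'}^{(\sigma)}$ kills the terms from $E_h\cup E_{h'}$, so (B.1) gives $\rho_h=\rho_{h'}^\sigma$. Therefore

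$$\rho_2=\rho_3^\sigma=\rho_1=\rho_2^\sigma.$$

This forces $\rho_2\in\{0,1\}$, a contradiction. □

*Proof of Lemma A.2.* Under $\mathbb P_S$, the coordinates in $S$ have covariance

$$\frac1{1-\theta}\Big(\mathrm I_s-\frac\theta{1+(s-1)\theta}\mathbf 1\mathbf 1^\top\Big).\tag{B.2}$$

Its diagonal entries are at least $1$. Each entry differs from the corresponding entry of $\mathrm I_s$ by at most $\theta/(1-\theta)\le8\theta/7$.

Let $U=S\cap S'$. The coordinates in $U$ have the same law $N(0,\mathrm I+E)$ under $\mathbb P_S$ and $\mathbb P_{S'}$, and

$$\|E\|_F^2\le\tfrac{64}{49}\theta^2|U|^2\le\tfrac1{49}.$$

Under $\mathbb P_0$, the variables $L_S$ and $L_{S'}$ are conditionally independent given the coordinates in $U$. The conditional mean of each is the likelihood ratio of $N(0,\mathrm I+E)$ to $N(0,\mathrm I)$. A Gaussian integral then gives

$$\mathbb E_0[L_SL_{S'}]=\det(\mathrm I-E^2)^{-1/2}\le(1-\|E\|_F^2)^{-1/2}\le1+\tfrac35\|E\|_F^2\le1+\theta^2|U|^2.\qquad\square$$

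*Proof of Lemma A.3.* Put $\rho=4\chi^2<1/2$. Choose quantiles $a_-\le a_+$ with

$$\mathbb P_0(\varphi<a_-)\le\rho\le\mathbb P_0(\varphi\le a_-),\qquad\mathbb P_0(\varphi>a_+)\le\rho\le\mathbb P_0(\varphi\ge a_+).$$

Let $\bar\varphi$ be $\varphi$ clipped to $[a_-,a_+]$, and put $\nu=\mathbb E_0\bar\varphi$ and $D=\mathrm{sd}_0(\bar\varphi)$. Under $\mathbb P_0$, the variable $\bar\varphi$ equals each endpoint with probability at least $\rho$. Hence $|\bar\varphi-\nu|\le D/\sqrt\rho$, and $\mathrm{sd}_0\big((\bar\varphi-\nu)^2\big)\le D^2/\sqrt\rho$.

Suppose $\mathbb P$ is typical for $\bar\varphi$, $(\bar\varphi-\nu)^2$ and $\mathbb 1(\varphi\ne\bar\varphi)$. Then

$$|\mathbb E_{\mathbb P}\bar\varphi-\nu|\le\chi D,\qquad\mathbb E_{\mathbb P}(\bar\varphi-\nu)^2\ge D^2/2,\qquad\mathbb P(\varphi\ne\bar\varphi)\le2\rho+\chi\sqrt{2\rho}\le3\rho.$$

We may assume that $M^2=\mathbb E_{\mathbb P}(\varphi-\nu)^2$ is finite. Since $\nu\in[a_-,a_+]$, both $|\bar\varphi-\nu|$ and $|\varphi-\bar\varphi|$ are at most $|\varphi-\nu|$. Thus $D\le\sqrt2M$, and by the Cauchy–Schwarz inequality

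$$|\mathbb E_{\mathbb P}\varphi-\nu|\le\chi D+\sqrt{3\rho}\,M\le5\chi M.$$

Finally, $M^2=\mathrm{sd}_{\mathbb P}(\varphi)^2+(\mathbb E_{\mathbb P}\varphi-\nu)^2$ and $\chi\le1/12$. Rearranging gives

$$|\mathbb E_{\mathbb P}\varphi-\nu|\le6\chi\,\mathrm{sd}_{\mathbb P}(\varphi)=\frac{\mathrm{sd}_{\mathbb P}(\varphi)}{2\sqrt n}.\qquad\square$$

*Proof of Lemma A.4.* Put $w_v=\ell^2+\ell b_v$. The polynomials of degree at most $\Delta$ form a space of dimension $\binom{\Delta+N}N>\Delta^N/N!$. The condition at $v$ consists of $\binom{w_v+N-1}N\le(w_v+N)^N/N!$ linear equations. Since $d=q^N$, a nonzero solution exists provided that

$$\Big(\frac1d\sum_{v\in V}(w_v+N)^N\Big)^{1/N}\le\frac\Delta q=\ell^2+3N.\tag{B.3}$$

Let $W=\ell^2+N$ and $y=N\ell/W$. Then $(w_v+N)^N\le W^Ne^{yb_v}$. The first condition in (A.5) gives

$$\frac1d\sum_{v\in V}e^{yb_v}\le\cosh y+\frac{\sinh y}\ell\le\exp\Big(\frac{y^2}2+\frac y\ell\Big)\le\exp\Big(\frac{N^2}W\Big).$$

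The left side of (B.3) is thus at most $We^{N/W}\le W+2N$. This proves (B.3).

Now let $Q\in\mathcal W(b)$ be nonzero. By the second condition in (A.5) and Theorem 2(ii),

$$\sum_{v\in S_0}\mathrm{mult}_vQ\ge(\ell^2+6N)\Big(1-\frac N{\ell^2}\Big)q\deg\Gamma'>(\ell^2+3N)\,q\deg\Gamma'=\Delta\deg\Gamma'.$$

The strict inequality uses $3N<\ell^2$. By (F3), $Q$ vanishes identically on $\Gamma'$.

At the smooth point $v_0$, the curve has a formal parametrization $\gamma(t)=v_0+tz_0+O(t^2)$. With $\mu=\mathrm{mult}_{v_0}Q$, we get

$$0=Q(\gamma(t))=(\mathrm{in}_{v_0}Q)(z_0)\,t^\mu+O(t^{\mu+1}).$$

Hence $(\mathrm{in}_{v_0}Q)(z_0)=0$. □
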